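# Block structured matrix-sequences on non-matching grids: operator-valued symbols, canonical distributions, and the critical mesh ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distribution theory of block structures with Toeplitz or generalized locally Toeplitz (GLT) blocks presupposes that all blocks share one lattice. We treat blocks living on different, possibly overlapping, $C^1$-mapped Cartesian grids in $\mathbb R^d$. Under a non-resonance condition, valid for almost all size ratios, we obtain singular value distributions, eigenvalue distributions in the Hermitian case, and a symbol calculus. For analytic grids the condition is necessary if limits are to exist for all sizes with the given ratios. The symbols are operator-valued, and no matrix-valued calculus exists when non-resonant grids overlap. For a grid immersed non-resonantly in another, we determine the limit of the $L^2$ inf-sup constant. For $d\ge2$ and uniform tensor-product B-splines of degrees at least one, this limit has a positive lower bound independent of the degrees whenever the local mesh ratio exceeds $\sqrt d$ everywhere. No smaller threshold has this property, and in the plane stability can fail at ratio $\sqrt2$ for every choice of degrees.

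## 1. Introduction

Fictitious domain methods, overset grids and multiphysics couplings discretize different unknowns on different meshes. The resulting matrices have blocks of different sizes. The diagonal blocks are usually of GLT type [6], while the off-diagonal blocks transfer data between unrelated grids.

Furci, Adriani and Serra-Capizzano [13] asked for a general distribution theory of block structures, with variable-coefficient multidimensional problems, conditioning and optimal solvers as the goal. They settled the case of rectangular Toeplitz blocks with rational size ratios. Later work covers irrational ratios [2], multilevel blocks [1] and preconditioning [5]. In a rectangular Toeplitz block, however, row $i$ is coupled with the columns near $i$, so that all unknowns share one lattice. When the sizes differ because the meshes differ, row $i$ is coupled with the columns near $in_2/n_1$, with weights that need not repeat.

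Here we develop the theory for such blocks.

- For non-resonant ratios we prove distribution formulas and a symbol calculus (Theorem 3.2). For analytic grids non-resonance is the exact condition (Theorem 3.4).
- If non-resonant grids overlap, no calculus with matrix-valued symbols is possible (Theorem 3.5).
- Under geometric conditions on the subdomains, the symbol also gives the limits of extreme eigenvalues and of $L^2$ inf-sup constants (Theorems 3.6 and 4.1).
- For uniform B-splines of degrees at least one and $d\ge2$, the threshold for degree-independent stability in all relative positions is exactly $\sqrt d$ (Theorem 4.4 and Proposition 4.5).

The closest results on distributions come from solid state physics. Massatt, Luskin and Ortner [16] express the density of states of incommensurate Bravais lattices as an average over relative shifts. Cancès, Cazeaux and Luskin [10] describe the corresponding algebra, following Bellissard [8]. Our symbol at a fixed point of the domain is an operator of their kind. Curved grids, variable coefficients and size ratios that only converge are the new features of Section 3.

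Concerning stability, conditions of the form "the mesh ratio is large enough" go back to Babuška [4]. Girault and Glowinski [14] obtained the sufficient ratio 3 for multipliers on a curve. Sharp density results are known for point sampling of univariate splines [3], and nearly critical ones for bivariate Gaussians [18]. In our setting, the usual combination of approximation and inverse estimates loses a degree-dependent factor with respect to $\sqrt d$, equal to $\sqrt{12}/\pi$ for degree one. We reach the exact value by eliminating the resonant aliases.

Section 2 fixes the setting and collects general tools. Section 3 applies them to distributions, and Section 4 to conditioning. Examples are worked out in Section 5, and open problems are listed in Section 6.

## 2. Problem setting and general theoretical tools

Let $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ and $\iota^2=-1$. We fix $\nu$ grids under the following assumptions.

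1. Each $\Omega_j\subset\mathbb R^d$ is nonempty, bounded and open, with boundary of measure zero. The map $\Phi_j$, from a neighbourhood of $\overline{\Omega_j}$ to $\mathbb T^d$, is $C^1$ with invertible Jacobian.
2. The integers $n_j=n_j(n)$ satisfy $n_j/n\to c_j\in(0,\infty)$.

The $j$th grid is $X_j=\{x\in\Omega_j:n_j\Phi_j(x)=0\}$, and each of its nodes carries $s_j$ unknowns. Given kernels $K_{ij}\in C_c(\mathbb R^d\times\mathbb R^d;\mathbb C^{s_i\times s_j})$, we set
$$A_n(K)=[A_{ij}]_{i,j=1}^\nu,\qquad A_{ij}=\big[K_{ij}(x,n(x-x'))\big]_{x\in X_i,\ x'\in X_j}.\tag{2.1}$$
The order of $A_n(K)$ is denoted by $N_n$. Rectangular structures are included by padding with zeros.

For nonempty $J\subset\{1,\dots,\nu\}$ put
$$\Omega_J=\bigcap_{j\in J}\Omega_j\setminus\bigcup_{j\notin J}\overline{\Omega_j},\qquad Y=\bigsqcup_J\Omega_J\times(\mathbb T^d)^J.$$
We equip $Y$ with Lebesgue measure. We write $L_j(x)=c_jD\Phi_j(x)$ and, on $\Omega_J$, $\omega_n(x)=(n_j\Phi_j(x))_{j\in J}$.

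**Definition 2.1.** For $(x,\omega)\in\Omega_J\times(\mathbb T^d)^J$, consider the shifted lattices
$$Z_j(x,\omega)=\{z\in\mathbb R^d:\omega_j+L_j(x)z=0\text{ in }\mathbb T^d\}.$$
The *symbol* of $A_n(K)$ is the operator
$$\kappa_K(x,\omega)=\big[K_{ij}(x,z-z')\big]_{z\in Z_i,\ z'\in Z_j;\ i,j\in J}\quad\text{on }\bigoplus_{j\in J}\ell^2(Z_j;\mathbb C^{s_j}).$$
A *local pair* $(B_n,b)$ consists of a polynomial in finitely many matrices (2.1) and their adjoints, together with the same polynomial in their symbols.

**Lemma 2.2.** *Let $x_n\to x\in\overline{\Omega_j}$ and $n_j\Phi_j(x_n)\to\omega_j$, possibly along a subsequence. In any ball whose boundary misses $Z_j(x,\omega)$, the points of $n(X_j-x_n)$ are eventually matched injectively with points of $Z_j(x,\omega)$, at distance $o(1)$. The matching is onto if $x\in\Omega_j$.*

*For a local pair, $B_n$ and $b(y)$ are uniformly bounded in norm. If $(x_n,\omega_n(x_n))\to y\in Y$, the entries of $B_n$ converge to the matched entries of $b(y)$.*

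*Proof.* The maps $z\mapsto n_j\Phi_j(x_n+z/n)$ converge to $\omega_j+L_j(x)z$ in $C^1$ on compact sets. The inverse function theorem gives the matching. By compactness, distinct nodes of one grid are at distance at least $\mathrm{const}/n$. Hence each row and column of (2.1) has boundedly many nonzero entries, and the same holds for the symbols. An entry of a product is a sum over boundedly many short paths, so we can pass to the limit. ∎

**Definition 2.3.** The sizes are *equidistributed* if, for every $J$ and every nonzero $k\in(\mathbb Z^d)^J$, the functions
$$e_n(x)=\exp\Big(2\pi\iota\sum_{j\in J}n_jk_j\cdot\Phi_j(x)\Big)$$
tend to zero weak-$*$ in $L^\infty(\Omega_J)$. The vector $c=(c_j)$ is *non-resonant* if, for the same $J$ and $k$,
$$v_k(x):=\sum_{j\in J}L_j(x)^Tk_j\ne0\quad\text{for a.e. }x\in\Omega_J.$$

By the Stone–Weierstrass theorem, equidistribution gives
$$\int f(x,\omega_n(x))\,dx\to\int_Yf\tag{2.2}$$
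for all bounded continuous $f$ on $Y$. In particular, every point of $Y$ is then a limit of points $(x_n,\omega_n(x_n))$.

**Theorem 2.4.** *Almost every $c$ is non-resonant. If $c$ is non-resonant, all sizes with $n_j/n\to c_j$ are equidistributed.*

*Proof.* For fixed $x$ and $k\ne0$, the equation $v_k(x)=0$ confines $c$ to a proper subspace. Fubini's theorem gives the first claim.

For $t\in\mathbb Q^d$ we have $e_n(x+t/n)-e^{2\pi\iota t\cdot v_k(x)}e_n(x)\to0$ locally uniformly. Translation by $t/n$ does not affect weak-$*$ limits. Thus every limit point $e$ of $(e_n)$ satisfies $e=e^{2\pi\iota t\cdot v_k}e$ a.e. for all such $t$, and so $e=0$ a.e. on $\{v_k\neq0\}$. ∎

Fix $\eta\in C_c(\mathbb R^d)$ with $\eta\ge0$, $\eta(0)>0$ and $\int\eta=1$. For a uniformly bounded measurable field of operators $b$ define
$$\mathrm t_b(y)=\sum_j\sum_{z\in Z_j(y)}\eta(z)\operatorname{tr}b(y)_{(j,z),(j,z)},\qquad\tau(b)=\frac{\int_Y\mathrm t_b}{\int_Y\mathrm t_I}.\tag{2.3}$$

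**Lemma 2.5.** *Let the sizes be equidistributed and let $(B_n,b)$ be a local pair. Then $N_n^{-1}\operatorname{tr}B_n\to\tau(b)$. If the $B_n$ are Hermitian, then for every continuous $F$*
$$\frac1{N_n}\sum_iF(\lambda_i(B_n))\to\tau(F(b)).\tag{2.4}$$
*The support of the limit measure is the closure of $\bigcup_{y\in Y}\operatorname{spec}b(y)$.*

*Proof.* Summing over the nodes $x'$ of all grids, we have
$$n^{-d}\operatorname{tr}B_n=\int\sum_{x'}\eta(n(x'-x))\operatorname{tr}(B_n)_{x'x'}\,dx.$$
The integrand is uniformly bounded, with uniformly bounded support. On each $\Omega_J$ it differs from $\mathrm t_b(x,\omega_n(x))$ by $o(1)$ pointwise, by Lemma 2.2. Almost everywhere else it tends to zero. Since $\mathrm t_b$ is continuous, (2.2) applies to $b$ and to $I$, which proves the first claim.

If the $B_n$ are Hermitian, so is every $b(y)$, and (2.4) follows by polynomial approximation.

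Clearly $\tau(F(b))=0$ if $F$ vanishes on all the spectra. Suppose instead that $F\ge0$ and $F(b(x,\omega))\ne0$. Some diagonal entry, at a node $z$, is then positive. Replacing each $\omega_j$ by $\omega_j+L_j(x)z$ moves this node to the origin. Hence the continuous nonnegative function $\mathrm t_{F(b)}$ is somewhere positive, and $\tau(F(b))>0$. ∎

For equidistributed sizes, $\tau$ is therefore a tracial state on the algebra of local symbols. Its GNS representation generates a finite von Neumann algebra $\mathcal M$ with faithful normal trace $\tau$. We recall some standard facts [12, 17].

The closed densely defined operators affiliated with $\mathcal M$ form a $*$-algebra $\widetilde{\mathcal M}$, in which injective elements are invertible. It is a complete topological algebra for the distance $\mathsf p(a-b)$, where
$$\mathsf p(b)=\inf_{t\ge0}\big\{t+\tau(1_{(t,\infty)}(|b|))\big\}.$$
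The local symbols are dense in it, by Kaplansky's theorem. For matrices with the normalized trace, $\limsup_n\mathsf p(\cdot)$ defines the topology of approximating classes of sequences [6]. In both settings the following hold.

- **(P1)** The Lévy distance between the spectral distributions of $|a|$ and $|b|$ is at most $\mathsf p(a-b)$. The same is true for $a$ and $b$ themselves if they are self-adjoint.
- **(P2)** For $t\ge1$, both $\mathsf p(ab)$ and $\mathsf p(ba)$ are at most $t\,\mathsf p(b)+\tau(1_{(t,\infty)}(|a|))$.
- **(P3)** $\mathsf p(b)$ depends continuously on the distribution of $|b|$.

For $b\in\widetilde{\mathcal M}$ we write $\{B_n\}_n\sim_\lambda b$ if $b$ is self-adjoint and (2.4) holds for all $F\in C_c(\mathbb R)$. We write $\{B_n\}_n\sim_\sigma b$ if the same relation holds for the singular values of $B_n$ and for $|b|$.

## 3. Structured matrices with blocks on non-matching grids

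**Definition 3.1.** We write $\{B_n\}_n\sim b\in\widetilde{\mathcal M}$ if there are local pairs $(B_n^{(m)},b^{(m)})$ such that
$$\limsup_n\mathsf p(B_n-B_n^{(m)})+\mathsf p(b-b^{(m)})\to0\qquad(m\to\infty).\tag{3.1}$$

By the triangle inequality, the relation $\sim$ is closed under limits of the form (3.1).

**Theorem 3.2.** *Let $c$ be non-resonant or, more generally, let the sizes be equidistributed. Suppose $\{B_n\}_n\sim b$ and $\{C_n\}_n\sim a$.*

1. *We have $\{B_n\}_n\sim_\sigma b$. If the $B_n$ are Hermitian, then $\{B_n\}_n\sim_\lambda b$.*
2. *The symbol is unique, and the sequences with symbol $0$ are exactly the zero-distributed ones.*
3. *We have $\{\alpha B_n+\beta C_n\}_n\sim\alpha b+\beta a$, $\{B_n^*\}_n\sim b^*$ and $\{B_nC_n\}_n\sim ba$.*
4. *If $b$ is injective, the pseudoinverses satisfy $\{B_n^\dagger\}_n\sim b^{-1}$.*

*Proof.* Lemma 2.5, applied to $B_n^{(m)*}B_n^{(m)}$, gives $\{B_n^{(m)}\}_n\sim_\sigma b^{(m)}$. Property (P1) transfers this to the limit. By (P3) we then have
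$$\mathsf p(B_n)\to\mathsf p(b).\tag{3.2}$$
The rules for linear combinations and adjoints are immediate. Together with (3.2) they give item 2. If the $B_n$ are Hermitian, uniqueness gives $b=b^*$. We then replace the approximants by their real parts and use Lemma 2.5 and (P1) again.

For products, write
$$B_nC_n-B_n^{(m)}C_n^{(m)}=(B_n-B_n^{(m)})C_n+B_n^{(m)}(C_n-C_n^{(m)}).$$
By item 1 and (P1), the limiting fraction of singular values of $C_n$ or $B_n^{(m)}$ above $t$ is small when $t$ and $m$ are large. So (P2) applies.

For item 4, choose local pairs $(D_n^{(m)},g^{(m)})$ with $g^{(m)}\to b^{-1}$. We have
$$D_n^{(m)}-B_n^\dagger=B_n^\dagger(B_nD_n^{(m)}-I)+(I-B_n^\dagger B_n)D_n^{(m)}.$$
The distribution of $|b|$ has no atom at $0$. Hence the last term has rank $o(N_n)$, and the singular value distributions of the $B_n^\dagger$ are tight. By item 3 and (3.2), $\lim_n\mathsf p(B_nD_n^{(m)}-I)=\mathsf p(bg^{(m)}-I)\to0$. We conclude by (P2). ∎

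**Remark 3.3.** A single grid is always non-resonant. For $\Omega_1=(0,1)^d$ and $\Phi_1(x)=x$, the symbols are Laurent operators, and we recover the block GLT calculus [6]. The matrices of [13] belong to this one-grid case. Up to zero padding, a permutation and a correction of rank $o(n)$, they are block Toeplitz matrices multiplied on both sides by diagonal samplings of the cut-offs $1_{[0,c_j]}$.

**Theorem 3.4.** *Let the maps $\Phi_j$ be real analytic. The following are equivalent.*

1. *The vector $c$ is non-resonant.*
2. *For all sizes with $n_j/n\to c_j$ and all $K$, the matrices $H_n=A_n(K)+A_n(K)^*$ have a limiting eigenvalue distribution.*

*Proof.* Theorems 2.4 and 3.2 show that 1 implies 2. Let $c$ be resonant. By analyticity, some $v_k$ with $k\neq0$ vanishes on a ball in $\Omega_J$, with centre $x_0$. At least two components of $k$ are nonzero. Fix one of their indices, $i$, and let $J'$ be the set of the other $r\ge1$ such indices.

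Take first $n_j=\lfloor c_jn\rfloor$. Then $\nabla e_n$ is uniformly bounded on the ball. Along a subsequence, $e_n(x_0)\to e_\infty$. Choose vectors $u_j$ such that
$$\exp\Big(2\pi\iota\sum_{j\in J'}k_j\cdot L_j(x_0)u_j\Big)=-e_\infty.$$
For $j\in J'$, let the first entry of $K_{ij}$ be a function with values in $[0,1]$, equal to $1$ at $(x_0,u_j)$ and supported within $\varepsilon$ of that point. Set all other entries and kernels to zero. For small $\varepsilon$, the matrix $H_n$ is a direct sum of a zero matrix and of weighted stars centred at nodes of $X_i$, each with at most one leaf on each grid.

Suppose that a centre $x$ has $r$ leaves. Then $n_i\Phi_i(x)=0$ and $n_j\Phi_j(x)=L_j(x_0)u_j+O(\varepsilon)+o(1)$ for $j\in J'$. Hence $e_n(x)=-e_\infty+O(\varepsilon)+o(1)$. The gradient bound gives instead $e_n(x)=e_\infty+O(\varepsilon)+o(1)$. So, for small $\varepsilon$, we eventually have $\|H_n\|\le\sqrt{r-1}$ along the subsequence.

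There are also equidistributed sizes with ratios $c$. Indeed, choose non-resonant $c^{(m)}\to c$ and take $n_j=\lfloor c_j^{(m(n))}n\rfloor$ with $m(n)\to\infty$ slowly enough. The symbol at $x_0$, with $\omega_i=0$ and $\omega_j=L_j(x_0)u_j$, contains a star with $r$ unit edges. By Lemma 2.5, $\sqrt r$ lies in the support of the limit measure for these sizes. Alternating between the two choices gives a sequence with no limit. ∎

**Theorem 3.5.** *Let $c$ be non-resonant and $\Omega_1\cap\Omega_2\ne\emptyset$. There is no $*$-homomorphism $\{B_n\}_n\mapsto f_B$, from the algebra generated by (2.1) to measurable matrix-valued functions on a probability space, such that $f_B$ always describes the singular value distribution of $\{B_n\}_n$. This remains true if the finite size of the matrices is allowed to vary from point to point without bound.*

*Proof.* If $L_2L_1^{-1}$ were a fixed rational matrix on a set of positive measure, $c$ would be resonant. So some entry $\alpha(x)=(L_2L_1^{-1})_{\ell\ell'}$ is irrational on a subset of positive measure of some $\Omega_J$ with $1,2\in J$. Choose $\chi\in C_c(\Omega_J)$, $\chi\ge0$, not a.e. zero on this subset.

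On the first grid consider the operators
$$(Uf)(z)=\chi(x)f(z-L_1^{-1}e_{\ell'}),\qquad(Vf)(z)=\chi(x)e^{2\pi\iota(\omega_2+L_2z)_\ell}f(z),$$
and the scalar $Q=\zeta(x)$, where $\zeta\in C_c(\Omega_J)$ equals $e^{2\pi\iota\alpha}$ on $\operatorname{supp}\chi$. Both $U$ and $Q$ have the form $\kappa_K$.

The operator $V$ is also a local symbol. Take $\theta\in C_c(\mathbb R^d)$ whose integer translates sum to $1$, and put
$$F(x,u)=\chi(x)\theta(L_2u)e^{2\pi\iota(L_2u)_\ell}.$$
The diagonal entry of $V$ at $z$ is $\sum_{z'\in Z_2}F(x,z-z')$. Choose finitely many real kernels $g_m$ with $\sum g_m^2=1$ on $\operatorname{supp}F$, with supports of diameter smaller than the spacing of $Z_1$. Placing these kernels in position $(1,2)$, we get $V=\sum_m\kappa_{Fg_m}\kappa_{g_m}^*$. For vector unknowns we use only first components.

These symbols satisfy $VU=QUV$. Moreover $Q$ is normal, and both $Q$ and $U^*U=V^*V$ commute with $U$, $V$ and $Q$. A homomorphism as in the statement sends sequences with symbol zero to zero. The images $f_U,f_V,f_Q$ therefore satisfy the same relations a.e.

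Consider a joint eigenspace of $f_Q$ and $f_U^*f_U$ on which the latter is nonzero. There $f_U$ and $f_V$ are invertible, and taking determinants shows that the eigenvalue of $f_Q$ is a root of unity. Hence, at almost every point, $f_Q^{m!}f_U-f_U=0$ for all large $m$. The mass that the singular value distribution of this function gives to $(0,\infty)$ thus tends to $0$.

On the other hand, $|Q^{m!}U-U|=|e^{2\pi\iota m!\alpha}-1|\chi$ on the first grid. Its distribution gives $(0,\infty)$ a mass bounded below independently of $m$, which is a contradiction. ∎

We now pass to extreme eigenvalues. The next hypothesis excludes subdomains that merely touch.

**Theorem 3.6.** *Assume $\bigcap_{j\in J}\overline{\Omega_j}=\overline{\bigcap_{j\in J}\Omega_j}$ for every nonempty $J$. Let $H_n=A_n(K)+A_n(K)^*$ and $h=\kappa_K+\kappa_K^*$. For arbitrary sizes,*
$$\liminf_n\lambda_{\min}(H_n)\ge\lambda_*:=\inf_{y\in Y}\min\operatorname{spec}h(y).$$
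*For equidistributed sizes, $\lambda_{\min}(H_n)$ and $\lambda_{\max}(H_n)$ converge to the endpoints of the support of the limit distribution.*

*Proof.* We localize as in the theory of limit operators [15]. Let $v$ be a unit eigenvector for $\lambda_{\min}(H_n)$. Partition $\mathbb R^d$ into cubes $Q$ of side $R/n$ with a uniformly random offset, and let $v_Q$ be the restrictions of $v$. Two coupled nodes are separated with probability $O(1/R)$. By the Schur test,
$$\mathbb E\sum_Qv_Q^*H_nv_Q\le\lambda_{\min}(H_n)+C/R.$$
So some $v_Q$ has Rayleigh quotient at most $\lambda_{\min}(H_n)+C/R$.

Pass to a subsequence realizing the lower limit, along which the centres of these cubes converge to some $x$ and their phases converge. Let $J=\{j:x\in\overline{\Omega_j}\}$. By Lemma 2.2, along a further subsequence the principal submatrices on the cubes converge. Their limit is a finite principal submatrix of $h(x,\omega)$, formed with the lattices indexed by $J$. By hypothesis $x\in\overline{\Omega_J}$. Such submatrices depend continuously on $(x,\omega)$, so the least eigenvalue of the limit is at least $\lambda_*$. Letting $R\to\infty$ proves the first claim.

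For equidistributed sizes, Lemma 2.2 transfers any finitely supported test vector for $h(y)$, $y\in Y$, to $H_n$. Hence $\limsup_n\lambda_{\min}(H_n)\le\lambda_*$. Lemma 2.5 identifies $\lambda_*$ with the left endpoint of the support. The same argument applies to $-H_n$. ∎

## 4. Conditioning of the coupling block and the critical mesh ratio

In this section $\nu=2$ and $\overline{\Omega_2}\subset\Omega_1$. Let $\varphi_1,\varphi_2\in L^2(\mathbb R^d)$ have compact support, and assume that the integer translates of each form a Riesz sequence. To a node $x'\in X_j$ we attach the function
$$n^{d/2}\varphi_j\big(n_j(\Phi_j(\cdot)-\Phi_j(x'))\big),$$
defined near $x'$ through a local lift of $\Phi_j$ and extended by zero. These functions are not modified at the boundary. They span a space $V_{j,n}\subset L^2(\mathbb R^d)$, and the inf-sup constant is
$$\beta_n=\inf_{\lambda\in V_{2,n}}\sup_{v\in V_{1,n}}\frac{|\langle\lambda,v\rangle|}{\|\lambda\|\,\|v\|}.$$
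Let $M_1,M_2$ be the mass matrices and $B$ the coupling block of the Gram matrix. The spectrum of the preconditioned Schur complement $M_2^{-1}B^*M_1^{-1}B$ lies in $[\beta_n^2,1]$, with minimum $\beta_n^2$. A positive lower bound on $\beta_n$ therefore gives a conjugate gradient rate independent of $n$.

For an invertible matrix $G$, let $\Pi_{G,a}$ be the orthogonal projector onto the closed span of the functions $\varphi_1(Gt+a-k)$, $k\in\mathbb Z^d$. Define
$$\beta(G)=\inf\Big\{\frac{\|\Pi_{G,a}\lambda\|}{\|\lambda\|}:a\in\mathbb R^d,\ 0\ne\lambda\in\overline{\operatorname{span}}\{\varphi_2(\cdot-k)\}\Big\}.$$
Finally put $G(x)=L_1(x)L_2(x)^{-1}$. We call $\sigma_{\min}(G(x))$ the *local mesh ratio*. For two square grids it is the mesh size of the second divided by that of the first.

**Theorem 4.1.** *Let $\beta_*=\inf_{x\in\overline{\Omega_2}}\beta(G(x))$. For arbitrary sizes, $\liminf_n\beta_n\ge\beta_*$. For equidistributed sizes, $\beta_n\to\beta_*$.*

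*Proof.* Up to $o(1)$ in norm, the Gram matrix has the form (2.1) with
$$K_{ij}(x,u)=\int\overline{\varphi_i(L_i(x)z)}\,\varphi_j(L_j(x)(z+u))\,dz,$$
suitably cut off in $x$. Apply Theorem 3.6 to each grid separately. It shows that the spectra of $M_j$, like those of their symbols, eventually lie in a fixed compact subset of $(0,\infty)$. Thus $M_1^{-1}$ and its symbol are uniformly approximated by one polynomial $f$ in $M_1$ and in its symbol.

An entry of $B^*f(M_1)B-tM_2$ involves only its two nodes of $X_2$ and nearby nodes of $X_1$. None of the latter is missing, since $\overline{\Omega_2}\subset\Omega_1$. The proof of Theorem 3.6 therefore applies to this matrix, and by approximation to $B^*M_1^{-1}B-tM_2$.

In the coordinates $\omega_2+L_2(x)z$, the spaces of the symbol are those that define $\beta(G(x))$. Hence the bottom of the spectrum of the symbol, minimized over $x\in\overline{\Omega_2}$ and $\omega$, is positive for $t<\beta_*^2$ and negative for $t>\beta_*^2$. Both claims follow. ∎

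To estimate $\beta(G)$ for splines we need two lemmas. Put $S=[-1,1]^d$, $\gamma(t)=\sin(\pi t/2)/(\pi t/2)$, and
$$w(t)=(-1)^k\frac{t-2k}{t}\quad(|t-2k|\le1,\ k\in\mathbb Z),\qquad W(\xi)=\prod_{\ell=1}^dw(\xi_\ell).$$
Thus $\gamma(t)=w(t)\gamma(t-2k)$ for $|t-2k|\le1$. The function $w$ is even, bounded by $1$ in modulus, equal to $1$ on $[-1,1]$, and zero at the nonzero even integers.

**Lemma 4.2.**

1. *If $|t|\ge1.473$, then $|w(t)|\le0.36$.*
2. *If $\mu$ is an odd integer, then $|w(\mu+x)-w(\mu)|\le2|x|/|\mu|$ for all real $x$, and $|w(\mu+x)|\le1/|\mu|$ for $|x|\le1$.*
3. *If $u\in S$, then $\sum_kW(u-2k)^2\le(\pi^2/4)^{|u|_2^2}$. The sum is at most $(\pi^2/4)^d$ for every $u\in\mathbb R^d$.*

*Proof.* Item 1 and the second bound in item 2 follow from the formula for $w$. The function $tw(t)$ is $1$-Lipschitz, and
$$\mu(w(t)-w(\mu))=(tw(t)-\mu w(\mu))-(t-\mu)w(t).$$
This gives the first bound in item 2. Since $\sum_k\gamma(t-2k)^2=1$, the sum in item 3 equals $\prod_\ell\gamma(u_\ell)^{-2}$ on $S$. By the product formula for the sine, $-\log\gamma(t)$ is a power series in $t^2$ with nonnegative coefficients. Hence $\gamma(t)^{-2}\le(\pi^2/4)^{t^2}$ for $|t|\le1$. The last claim follows by periodicity. ∎

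The second lemma is a quantitative statement of Wiener type; compare [7].

**Lemma 4.3.** *Let $k\mapsto U^k$ be a representation of $\mathbb Z^d$ on $L^2(\mathbb R^d/2\mathbb Z^d)$ by translations times unimodular constants. Let $\mathcal N=\sum_kf_kU^k$, where, for some $\varepsilon\in(0,1)$ and some integer $r\ge1$,*
$$\sum_k|f_k(\xi)|\le1-\varepsilon\ \text{ for all }\xi,\qquad\sum_{|k|_\infty>r}\|f_k\|_\infty\le\varepsilon/2.$$
*Then $\|(I+\mathcal N)^{-1}\|\le C_d\,r^d\varepsilon^{-d-1}$.*

*Proof.* Let $\mathcal N_0$ be the part with $|k|_\infty\le r$. Expand $\mathcal N^m$ into words in $\mathcal N_0$ and the individual terms $f_kU^k$ with $|k|_\infty>r$. A word containing $i$ such terms, with indices $k_1,\dots,k_i$, is a sum of at most $(2mr+1)^d$ weighted translations. Sums of moduli of coefficients are submultiplicative, so each weight is bounded by $(1-\varepsilon)^{m-i}\prod_t\|f_{k_t}\|_\infty$. Summing over the words gives $\|\mathcal N^m\|\le(2mr+1)^d(1-\varepsilon/2)^m$. The Neumann series gives the claim. ∎

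**Theorem 4.4.** *Let $d\ge2$, and let $\varphi_1,\varphi_2$ be the centred tensor-product cardinal B-splines of degrees $p,q\ge1$. If $\rho:=\sigma_{\min}(G)>\sqrt d$, then*
$$\beta(G)\ge C_d^{-1}\min\{1,\rho^2-d\}^{2d+1},$$
*where $C_d$ depends only on $d$. Consequently, if the local mesh ratio exceeds $\sqrt d$ on $\overline{\Omega_2}$, then $\liminf_n\beta_n$ has a positive lower bound independent of $p$ and $q$, for arbitrary sizes.*

*Proof.* In frequency space the coupling is diagonally dominant, except near one degenerate configuration. There we restore dominance by combining infinitely many rows.

**Step 1: Fourier reduction.** Put $m_1=p+1$, $m_2=q+1$ and $T=G^{-T}$. Then $\|T\|=1/\rho$, so $|T\xi|_2<1$ on $S$.

Let $\hat\lambda(\xi)=\int\lambda(t)e^{-\iota\pi\xi\cdot t}dt$. The admissible $\lambda$ are those with $\hat\lambda=W^{m_2}f$, where $f\in L^2(\mathbb R^d/2\mathbb Z^d)$. Define
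$$(U^kf)(\xi)=e^{2\pi\iota a\cdot k}f(\xi-2T^{-1}k),\qquad R_k(\xi)=W(\xi-2T^{-1}k)^{m_2}\,W(T\xi-2k)^{m_1},$$
and $\mathcal Rf=\sum_kR_kU^kf$.

On each coset $\xi-2T^{-1}\mathbb Z^d$, the operator $\Pi_{G,a}$ projects onto the vector $(e^{-2\pi\iota a\cdot k}W(T\xi-2k)^{m_1})_k$. By Lemma 4.2(3),
$$\frac{\|\Pi_{G,a}\lambda\|}{\|\lambda\|}\ge\Big(\frac4{\pi^2}\Big)^d\frac{\|\mathcal Rf\|_{L^2(T^{-1}S)}}{\|f\|_{L^2(S)}}.\tag{4.1}$$
The function $|\mathcal Rf|$ is $2T^{-1}\mathbb Z^d$-periodic, and $S\subset T^{-1}S$. Hence, for every $\xi_0$,
$$\|\mathcal Rf\|_{L^2(\xi_0+S)}\le\|\mathcal Rf\|_{L^2(T^{-1}S)}.\tag{4.2}$$

**Step 2: rows that are already dominant.** Fix $\xi\in S$, so that $R_0(\xi)=1$. Put $u=T\xi$ and $\zeta_k=\xi-2T^{-1}k$. After a signed permutation of the coordinates of $u$ and $k$, we may assume $u_1=|u|_\infty$.

For $k\ne0,e_1$ we have $|u-2k|_2\ge1.473$. Indeed, for $k=\pm e_\ell$ with $\ell\ge2$, the bound $|u_\ell|\le1/\sqrt2$ gives
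$$|u-2k|_2^2\ge u_\ell^2+(2-|u_\ell|)^2\ge5-2\sqrt2.$$
In the other cases $|u-2k|_2\ge2\sqrt2-1$. Since $|\zeta_k|_\infty\ge\rho|u-2k|_2/\sqrt d$, we obtain
$$|W(\zeta_k)|\le0.36,\qquad|W(\zeta_k)|^{m_2}\le0.13\qquad(k\ne0,e_1).\tag{4.3}$$
With $\alpha=W(u-2e_1)^2\in[0,1]$, Lemma 4.2(3) yields
$$\sum_{k\ne0}|R_k(\xi)|\le\alpha W(\zeta_{e_1})^2+0.13\,(\pi^2/4-1-\alpha).$$
This is at most $0.99$ if $|W(\zeta_{e_1})|\le0.96$. We call $\xi$ *critical* if $|W(\zeta_{e_1})|>0.96$, and we assume this in Steps 3–5.

**Step 3: geometry of a critical row.** Let $g=T^{-1}e_1$ and $\mathbf 1=(1,\dots,1)$. Reflecting coordinates of $\xi$, we may assume $g\ge0$ componentwise. Set
$$h=2g-2\cdot\mathbf 1,\qquad\delta^{(i)}=\mathbf 1-\xi+ih\quad(i\in\mathbb Z),\qquad P=\sum_\ell(\delta_\ell^{(1)})^+.$$
Then $\delta^{(0)}\ge0$ and $h\ge-2$ componentwise, and $-\zeta_{e_1}=\mathbf 1+\delta^{(1)}\ge-\mathbf 1$.

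Criticality and Lemma 4.2(1) force $\delta_\ell^{(1)}<1/2$. For $0\le x<1$ we have $w(1+x)=(1-x)/(1+x)\le e^{-2x}$. Therefore
$$0.96<W(\zeta_{e_1})\le e^{-2P},\qquad P<0.021,\qquad|R_{e_1}(\xi)|\le e^{-4P}\le1-3.8P.\tag{4.4}$$
Since $h\le\delta^{(1)}$, we have $\sum h_\ell^+\le P$. Using $|g|_2\ge\rho$, we get
$$0<\rho^2-d\le|g|_2^2-d=\sum_\ell\Big(h_\ell+\frac{h_\ell^2}4\Big)\le1.01P-\frac12\sum_\ell h_\ell^-.\tag{4.5}$$
It follows that $|h|_1\le3.02P$, and then $-\sum h_\ell\le|h|_2^2/4\le0.05P$.

Put $\Delta_i=|\delta^{(i)}|_1+|\delta^{(i+1)}|_1$ and $\Delta=\Delta_0$. Since $|h|_1\le\Delta$,
$$\Delta=2P-\sum_\ell h_\ell\le2.05P,\qquad\Delta_i\le(1+2|i|)\Delta.\tag{4.6}$$

**Step 4: comparison with a model row.** Let $N=m_1+dm_2\ge6$. For $k=je_1$ write $\mu=2j-1$ and set $R_k^*=w(\mu)^N$. Set $R_k^*=0$ for $k\notin\mathbb Ze_1$. We claim that the errors $E_k^{(i)}=R_k(\xi-ih)-R_k^*$ satisfy
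$$\sum_k|E_k^{(i)}|\le13.2\cdot3^{N-6}\Delta_i,\qquad\sum_{k\ne0,e_1}|E_k^{(0)}|\le0.33\,\Delta.\tag{4.7}$$

We have $T(\xi-ih)=e_1-y$, where $y=\frac12T(\delta^{(i)}+\delta^{(i+1)})$, so $|y|_2\le\Delta_i/(2\sqrt2)$. We also have $\xi-ih-2jg=-(\mu\mathbf 1+\delta^{(i+j)})$. Thus $E^{(i)}=E'+E''$, where
$$E_k'=W(\xi-ih-2T^{-1}k)^{m_2}\big[W(e_1-y-2k)^{m_1}-W(e_1-2k)^{m_1}\big],$$
$$E_{je_1}''=w(\mu)^{m_1}\big[W(\mu\mathbf 1+\delta^{(i+j)})^{m_2}-W(\mu\mathbf 1)^{m_2}\big],$$
and $E_k''=0$ off $\mathbb Ze_1$. Below we use that, over odd $\mu\ge3$, $\sum\mu^{-2}<0.234$ and $\sum\mu^{-4}<0.0147$.

*The term $E''$.* Lemma 4.2(2) gives $|W(\mu\mathbf 1+x)-W(\mu\mathbf 1)|\le2|x|_1/|\mu|$. The indices $j$ and $1-j$ correspond to $\pm\mu$. Since $\delta^{(i+j)}=(1-j)\delta^{(i)}+j\delta^{(i+1)}$,
$$|\delta^{(i+j)}|_1+|\delta^{(i+1-j)}|_1\le|\mu|\Delta_i.$$
Hence $\sum|E_k''|\le2m_2\cdot1.234\,\Delta_i\le2.5m_2\Delta_i$.

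If $i=0$ and $|\mu|\ge3$, the two values of $W$ in the bracket have moduli at most $0.36$ and $1/9$. The Lipschitz factor $m_2$ can then be replaced by $0.48$. These terms sum to at most $2\cdot0.48\cdot0.234\,\Delta\le0.23\Delta$.

*The term $E'$.* Suppose first that $|y|_2\le1$. By Lemma 4.2, the moduli of the brackets have sum at most

- $4m_1|y|_2$ over $k=0,e_1$;
- $4m_1|y|_2\sum_{\mu\ge3}\mu^{-m_1}\le1.9|y|_2$ over the other $k\in\mathbb Ze_1$;
- $\frac{\pi^2}4\big((\pi^2/4)^{|y|_2^2}-1\big)\le3.7|y|_2^2$ over $k\notin\mathbb Ze_1$.

The total is at most $2.5m_1\Delta_i$. If instead $|y|_2>1$, then $\Delta_i>2\sqrt2$, and the total is at most $(\pi^2/4)^d+\pi^2/4\le\frac12\,2.5^d\Delta_i$.

For $i=0$ we have $|y|_2<0.016$. By (4.3), the terms with $k\ne0,e_1$ then sum to at most $0.13\cdot1.96\,|y|_2\le0.1\Delta$. This proves the second bound in (4.7).

The first bound follows from
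$$2.5(m_1+m_2)+\tfrac12\,2.5^d\le13.2\cdot3^{N-6}.$$
This inequality holds for $m_1=m_2=d=2$. Increasing one parameter by $1$ multiplies the left side by at most $2.5$ and the right side by at least $3$.

**Step 5: elimination.** The generating function of the model row is
$$\sum_jR_{je_1}^*z^j=1+z+\sum_{j\ge1}w(2j+1)^N(z^{-j}+z^{j+1})=(1+z)(1+\psi(z)),$$
where $(z^{-j}+z^{j+1})/(1+z)=\sum_{|i|\le j}(-1)^{i+j}z^i$.

Use the Banach algebra norm $\|\sum a_iz^i\|=\sum(1+2|i|)|a_i|$. The last quotient has norm at most $(2j+1)^2$, so $\|\psi\|\le0.0147\cdot3^{6-N}$. Therefore $b=(1+\psi)^{-1}=\sum b_iz^i$ exists, and
$$\|b-1\|\le0.015\cdot3^{6-N}.\tag{4.8}$$
Since $h\equiv2T^{-1}e_1$ modulo $2\mathbb Z^d$ and $f$ is periodic,
$$(\widetilde{\mathcal R}f)(\xi):=\sum_ib_ie^{2\pi\iota ia_1}(\mathcal Rf)(\xi-ih)=\sum_k\widetilde R_k(\xi)(U^kf)(\xi),$$
where $\widetilde R_k(\xi)=\sum_ib_iR_{k-ie_1}(\xi-ih)$.

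Convolution with $b$ turns the model row into the row with entries $1$ at $k=0,e_1$ and zeros elsewhere. Hence
$$\widetilde R_k=1_{\{0,e_1\}}(k)+E_k^{(0)}+\sum_i(b-1)_iE_{k-ie_1}^{(i)}.$$
Here $E_0^{(0)}=0$ and $1+E_{e_1}^{(0)}=R_{e_1}(\xi)$. By (4.4)–(4.8),
$$|\widetilde R_0-1|+\sum_{k\ne0}|\widetilde R_k|\le1-3.8P+0.33\Delta+0.2\Delta\le1-2.7P\le1-2(\rho^2-d).$$

**Step 6: conclusion.** At non-critical $\xi\in S$ put $\widetilde{\mathcal R}f=\mathcal Rf$. Then $\widetilde{\mathcal R}=I+\mathcal N$ on $L^2(S)$, and $\mathcal N$ satisfies the first condition of Lemma 4.3 with $\varepsilon=\min\{0.01,\,2(\rho^2-d)\}$.

The normalizations in Steps 2 and 3 can be chosen to depend only on the signed coordinate vector playing the role of $e_1$. There are thus at most $2d$ cases. By (4.2),
$$\|\widetilde{\mathcal R}f\|_{L^2(S)}\le C_d\|\mathcal Rf\|_{L^2(T^{-1}S)}.$$
Furthermore $|T\mathbf 1|_2<1$, and
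$$|R_{k-ie_1}(\xi-ih)|\le W(T\xi+2iT\mathbf 1-2k)^2\le C_d\prod_\ell\big(1+|k_\ell-i(T\mathbf 1)_\ell|\big)^{-2}.$$
The right side has sum at most $C_d(1+|i|)/r$ over $|k|_\infty>r$. By (4.8), the second condition of Lemma 4.3 holds with $r\le C_d/\varepsilon$. Hence $\|f\|_{L^2(S)}\le C_d\varepsilon^{-2d-1}\|\widetilde{\mathcal R}f\|_{L^2(S)}$. Now (4.1) gives the bound on $\beta(G)$, and Theorem 4.1 gives the last assertion. ∎

The threshold is optimal in two senses. The second is an instance of the Chern class obstruction used for Gabor frames by de Dios Pont, Liehr and Taylor [11].

**Proposition 4.5.**

1. *If $0<\rho<\sqrt d$, there is an orthogonal matrix $O$ such that, for B-splines, $\beta(\rho O)\to0$ exponentially as $\min\{p,q\}\to\infty$.*
2. *Let $d=2$ and $G_0=\begin{bmatrix}1&-1\\1&1\end{bmatrix}$, which has ratio $\sqrt2$. Then $\beta(G_0)=0$ for all $\varphi_1,\varphi_2$ admitted in this section.*

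*Proof.* 1. Let the first row of $O$ be $\mathbf 1^T/\sqrt d$. Then $T=O/\rho$ satisfies $(T\mathbf 1)_1>1$. Choose a small closed ball $E$ in the interior of $S$, close to $\mathbf 1$, whose translates by $2T^{-1}\mathbb Z^d$ are disjoint. On $E$, both $|W(T\xi)|$ and all $|W(\xi-2k)|$ with $k\ne0$ are at most some $\vartheta<1$.

Take $f=1_E$ on $S$. Then $\|\hat\lambda-1_E\|\le C_d\vartheta^q\|1_E\|$. By Step 1 above, the projection of $1_E$ has norm at most $\vartheta^{p+1}\|1_E\|$. So $\beta(\rho O)\le\vartheta^{p+1}+C_d\vartheta^q$.

2. The function $\Psi(y)=\int\varphi_2(t)\overline{\varphi_1(G_0(t-y))}\,dt$ is continuous with compact support. Put $F(y,\theta)=\sum_k\Psi(y-k)e^{\iota k\cdot\theta}$. The lattice $G_0^{-1}\mathbb Z^2$ is the union of $\mathbb Z^2$ and $\mathbb Z^2+(\frac12,\frac12)$. At relative shift $y$, the coupling is therefore a Laurent operator with $2\times1$ symbol
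$$\big(F(y,\theta),\ F(y+(\tfrac12,\tfrac12),\theta)\big)^T.$$
Both components are periodic in $\theta$ and are multiplied by $e^{\iota k\cdot\theta}$ when $y$ is replaced by $y+k$. They are thus continuous sections of one line bundle $\mathcal L$ on the four-dimensional torus.

We have $c_1(\mathcal L)=\pm(\eta_1+\eta_2)$, where $\eta_\ell$ generates the second cohomology of the $(y_\ell,\theta_\ell)$-torus. The Euler class of $\mathcal L\oplus\mathcal L$ is $2\eta_1\eta_2\ne0$, so the two sections have a common zero. At that shift the coupling is not bounded below. ∎

## 5. Examples

The following examples are analytic consequences of the theory; no numerical experiments are involved.

**Group 1. Sizes differing by $o(n)$.** Let $d=1$, $\Omega_j=(0,1)$, $\Phi_j(x)=x$ and $n_1=n$. Let $B_n$ be the block with kernel $\max\{0,1-|u|\}$, whose transpose performs linear interpolation. If $n_2=n$, then $B_n=I$.

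If $n_2=n+\lceil\sqrt n\,\rceil$, then $|k_1n_1+k_2n_2|\to\infty$ for every $k\ne0$, so the sizes are equidistributed. The symbol is a bidiagonal Laurent operator, and in the classical sense
$$\{B_n\}_n\sim_\sigma1-\omega+\omega e^{\iota\theta},\qquad(\omega,\theta)\in[0,1]\times[-\pi,\pi].$$
Changes of order $o(n)$ in the sizes are harmless for Toeplitz blocks [13], but here they alter the distribution.

**Group 2. A Cantor set.** On the same domains let $n_1=n$ and $n_2/n\to\alpha\in(0,1)\setminus\mathbb Q$. Let $B_n$ send each node of $X_2$ to the nearest node of $X_1$, and consider
$$H_n=T_{n-1}(2-2\cos\theta)+\mu B_nB_n^*,\qquad\mu>0.$$
The kernel of $B_n$ is $1_{[-1/2,1/2)}$. Smoothing it within distance $\varepsilon$ of the endpoints changes $O(\varepsilon n)+o(n)$ entries. By Theorem 3.2, the limiting eigenvalue distribution of $H_n$ is the density of states of
$$(hv)_k=2v_k-v_{k-1}-v_{k+1}+\mu\,1_{[0,\alpha)}(\omega+k\alpha\bmod1)\,v_k.$$
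For every irrational $\alpha$, the spectrum of this Sturmian operator is a Cantor set of Lebesgue measure zero [9]. The limit distribution is concentrated on that set.

**Group 3. An annulus immersed in a square.** Let $\Omega_1=(-1,1)^2$ and $\Phi_1(x)=x$. Let $\Omega_2=\{r<|x|<R\}$ with $0<\sqrt2\,r\le R<1$, and $\Phi_2(x)=\frac1{2\pi}(\log|x|,\arg x)$.

In complex notation, $G(x)$ is multiplication by $2\pi(c_1/c_2)x$. Each $v_k$ with $k\ne0$ vanishes at one point at most, so every $c$ is non-resonant. Put $\rho_0=2\pi rc_1/c_2$. For B-splines of any degrees $p,q\ge1$,
$$\lim_n\beta_n>0\iff\rho_0>\sqrt2.$$
Indeed, sufficiency is Theorem 4.4. If $1\le\rho_0\le\sqrt2$, then $G(x)=G_0$ at some point of $\overline{\Omega_2}$, and $\beta_n\to0$ by Theorem 4.1 and Proposition 4.5. If $\rho_0<1$, a small ball near the inner circle carries more basis functions of $V_{2,n}$ than there are basis functions of $V_{1,n}$ meeting their supports. Then $\beta_n=0$ for large $n$.

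## 6. Conclusions

Block structures on non-resonant mapped grids have canonical distributions and a symbol calculus, and overlapping grids force the symbols to be operator-valued. For immersed uniform B-spline spaces of degrees at least one, these symbols give the exact threshold $\sqrt d$, $d\ge2$, for degree-independent stability in all relative positions. Three problems remain open.

- For fixed degrees the threshold is $\sqrt2$ in the plane. For $d\ge3$ we have only shown that it is at most $\sqrt d$. The exponent $2d+1$ in Theorem 4.4 is not claimed to be optimal.
- Section 4 does not cover basis functions modified at the boundary, or multipliers on lower-dimensional sets. Theorem 4.4 does not cover piecewise constants.
- Eigenvalue distributions of non-Hermitian structures are not determined by Theorem 3.2.
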